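\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}
\title{A short proof of posterior contraction for Horseshoe fusion estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a piecewise constant signal observed in Gaussian noise of unknown variance, with a Horseshoe prior on its successive differences. The main theorem of \citet{banerjee2021} states that the posterior contracts at rate $\sqrt{s_0\log n/n}$ when the signal has $s_0$ jumps. We give a short, self-contained proof. By thresholding the latent scales of the prior, we compare a parameter draw with a least squares step function, and the difference is conditionally Gaussian under the joint law of parameter and data. One exponential moment then controls both the error and the number of blocks, and a triangle inequality handles the unknown variance. The proof covers the whole stated range of the global scale, including values not reached by the original argument.
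\end{abstract}

\section{Introduction}

Many high-dimensional signals are simple in the sense that they change value at only a few locations. The basic statistical model for such signals is
\begin{equation}
y\sim N(\theta,\sigma^2I_n),\qquad \theta\in\mathbb R^n,\quad\sigma>0,
\label{eqn:model}
\end{equation}
where the true values $\theta_0$ and $\sigma_0$ are unknown and the number of jumps $s_0=\#\{j\ge2:\theta_{0,j}\ne\theta_{0,j-1}\}$ is small compared with $n$.

On the frequentist side, the fused lasso \citep{tibshirani2005} exploits this structure by penalizing successive differences. Bayesian methods place a shrinkage prior on the differences, such as a Laplace prior \citep{kyung2010} or a $t$ prior \citep{song2020,banerjee2020}. \citet{banerjee2021} used the Horseshoe prior of \citet{carvalho2010}, and his main result is the contraction rate $\sqrt{s_0\log n/n}$.

That result is obtained by appeal to Theorem~2.1 of \citet{song2020}, whose proof follows \citet{song2017}. These are the closest earlier arguments that we know. Their method combines a lower bound on the marginal density of the data, a bound on the prior mass of large models, and exponentially powerful tests for the mean and the variance, built over all small submodels. More recently, \citet{jeong2025} gave a general contraction theorem for Gaussian models with unknown variance. \citet{li2026} gave a direct argument by projections for spike-and-slab regression, where prior draws are exactly sparse.

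In this paper we keep the lower bound on the marginal density and replace the rest by one moment computation. We cut the signal at the true jumps and wherever a \emph{latent scale} of the prior is large. Given the scales, the part of the signal that this partition misses is still Gaussian, so it can be treated together with the noise. We need no sieve, covering number, enumeration of submodels or separate test for the variance, and we invoke no contraction theorem.

Several ingredients are borrowed. Passing from the Bayesian joint law to the true law through the marginal density goes back to \citet{schwartz1965}, \citet{barron1988} and \citet{ghosal2000}; \citet{kleijn2016} develops it under the name of remote contiguity. Symmetry of the prior is used to bound a marginal density in \citet{castillo2015}. Bounding the noise over all intervals is standard in change-point analysis \citep{boysen2009}. The number of large local scales is also a familiar measure of model size; see, for example, \citet{wakayama2026}. Our contribution is the conditionally Gaussian comparison (\ref{eqn:key}) and the short proof that it allows.

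Section~\ref{sec:prior} describes the prior, Section~\ref{sec:theory} states the assumptions and results, and Section~\ref{sec:discussion} contains closing remarks. All proofs are in the Appendix.

Throughout, $\|\cdot\|$ is the Euclidean norm and $\#S$ is the size of a set $S$. For positive sequences, $a_n\lesssim b_n$ means $a_n=O(b_n)$, and $a_n\asymp b_n$ means that this holds in both directions. We write $P_0$, $E_0$ and $p_0$ for the probability, expectation and density of $y\sim N(\theta_0,\sigma_0^2I_n)$.

\section{Bayesian model and prior}
\label{sec:prior}

Put $\eta_1=\theta_1$ and $\eta_j=\theta_j-\theta_{j-1}$ for $j\ge2$, and define $\eta_{0,j}$ from $\theta_0$ in the same way. Let $x_j\in\mathbb R^n$ be the indicator vector of $\{j,\ldots,n\}$, so that $\|x_j\|^2\le n$. In terms of $\beta_j=\eta_j/\sigma$, the Horseshoe fusion prior $\Pi$ is
\begin{equation}
\begin{gathered}
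\theta=\sigma\sum_{j=1}^n\beta_jx_j,\qquad \sigma^2\sim IG(a_\sigma,b_\sigma),\qquad \beta_1\sim N(0,\lambda_1^2),\\
\beta_j\mid\lambda_j,\tau\sim N(0,\tau^2\lambda_j^2),\qquad\lambda_j\sim C^+(0,1),\qquad 2\le j\le n.
\end{gathered}
\label{eqn:prior}
\end{equation}
Given the global scale $\tau$, the variables $\sigma,\beta_1,(\lambda_2,\beta_2),\ldots,(\lambda_n,\beta_n)$ are independent with these laws. Here $IG$ is the inverse gamma law, and $C^+(0,1)$ has density $2/\{\pi(1+t^2)\}$ on $t>0$. As in the proof in \citet{banerjee2021}, the positive numbers $a_\sigma$, $b_\sigma$ and $\sigma_0$ are fixed. The hyperparameter $\lambda_1>0$ is non-random and may depend on $n$.

\section{Theoretical results}
\label{sec:theory}

We work under three assumptions, in which $A$ and $b$ are arbitrary positive constants and $s=s(n)$ is an integer.

\begin{assumption}
\label{assump:blocks}
$s_0+1\le s$ and $s\log n=o(n)$.
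\end{assumption}

\begin{assumption}
\label{assump:signal}
The true parameters satisfy
\begin{enumerate}
\item[(i)] $\max_{j\ge2}|\eta_{0,j}|/\sigma_0\le n^A$;
\item[(ii)] $\theta_{0,1}^2/(\lambda_1^2\sigma_0^2)+2\log\lambda_1\le As\log n$.
\end{enumerate}
\end{assumption}

\begin{assumption}
\label{assump:tau}
The global scale satisfies $n^{-A}\le\tau\le n^{-(2+b)}$. It may be non-random, or have any prior on this interval.
\end{assumption}

With $s=s_0+1$, these are Assumptions 1--3 of \citet{banerjee2021}, with the right side of (ii) relaxed by a factor $s$. Two points of interpretation should be recorded. First, that paper lists a half-Cauchy prior for $\tau$, while its theorem confines $\tau$ to the range above and its proof treats $\tau$ as a constant. Assumption~\ref{assump:tau} covers both a constant and the half-Cauchy prior restricted to that range. Second, (ii) is printed there without the square on $\theta_{0,1}$. This is a misprint: the square appears in Corollary~2.1 of \citet{song2020}, and the Appendix shows that the theorem is false without it.

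\begin{theorem}
\label{thm:main}
Under model (\ref{eqn:model}), prior (\ref{eqn:prior}) and Assumptions \ref{assump:blocks}--\ref{assump:tau}, there is a constant $M$, depending only on $A$ and $b$, such that for all large $n$,
\[
E_0\,\Pi\left(\|\theta-\theta_0\|\ge M\sigma_0\sqrt{s\log n}\ \text{ or }\ \sigma>8\sigma_0\ \Big|\ y\right)\le\frac5n.
\]
\end{theorem}

For $s_0\ge1$, take $s=s_0+1\le2s_0$ and any $\epsilon_n\asymp\sqrt{s_0\log n/n}$. After enlarging $M$, we obtain
\[
\Pi\left(\|\theta-\theta_0\|/\sqrt n\ge M\sigma_0\epsilon_n\mid y\right)\to0
\]
in $L_1(P_0)$, and hence in probability. This is the main result, Theorem~4, of \citet{banerjee2021}. Constant signals are covered as well, with $s=1$.

The range of $b$ deserves a comment. The theorem of \citet{song2020} requires $\Pi(|\beta_j|>a_n)\le n^{-(1+u)}$ for some $u>0$, where $a_n=s_0\log n/n^2$. For the Horseshoe this probability is of order $\tau/a_n$. When $s_0$ is bounded and $\tau\asymp n^{-(2+b)}$, the requirement therefore holds only for $b>1$. Theorem~\ref{thm:main} establishes the stated rate for every $b>0$.

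The range matters for the companion result on block selection. For $s_0\ge1$, let
\[
N=\#\{j\ge2:\eta_{0,j}=0,\ |\beta_j|\ge\epsilon_n/n\}
\]
be the number of false positives. Theorem~5 of \citet{banerjee2021} asserts that $N=O(s_0)$ under the posterior for every $b>0$. The following by-product, which is not used for Theorem~\ref{thm:main}, shows that a restriction is needed.

\begin{proposition}
\label{prop:selection}
Let Assumptions \ref{assump:blocks}--\ref{assump:tau} hold with $s=s_0+1\ge2$. If $b>1/2$, then $E_0\Pi(N>K's_0\mid y)\to0$ for some constant $K'$. If instead $s_0=1$ and $\tau=n^{-9/4}$, then $E_0\Pi(N\le k\mid y)\to0$ for every fixed $k$.
\end{proposition}

\section{Discussion}
\label{sec:discussion}

Thresholding the scales, rather than the differences themselves, has two effects. It preserves normality, which reduces the main estimate to a Gaussian moment. It also preserves cancellation: the $n$ small increments add in mean square, so a threshold as large as $1/n$ is enough. This is why every $b>0$ is allowed. We make no claim about an unrestricted half-Cauchy prior on $\tau$, which does not satisfy Assumption~\ref{assump:tau}.

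The result passes to connected graphs by the reduction used in \citet{banerjee2021}. If $\theta_0$ changes across $s_0$ edges, then it has at most $2s_0$ jumps along a depth-first ordering of the vertices \citep[Lemma~1]{padilla2018}. Each such jump is at most $n$ times the largest difference across an edge. Theorem~\ref{thm:main} thus applies with $s=2s_0+1$ and with $A+1$ in place of $A$.

\section*{Appendix}

\subsection*{A lemma and the proof of the main result}

Let $Q$ be the joint law obtained by drawing the parameters from $\Pi$ and then $y$ from (\ref{eqn:model}), and let $m$ be the density of $y$ under $Q$. Our bounds on $m$ and $Q$ are uniform over the allowed values of $\tau$, so they can be averaged over a prior on $\tau$. We therefore fix $\tau$ when proving them. Throughout, $n$ is large.

Define the two residual vectors
\[
z_0=(y-\theta_0)/\sigma_0,\qquad z=(y-\theta)/\sigma.
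\]
The first is standard normal under $P_0$. The second is standard normal under $Q$, and independent of all the parameters. Let $\mathcal E$ be the set of $y$ for which
\[
\|z_0\|\le2\sqrt n\quad\text{and}\quad\frac1{\#J}\Big(\sum_{i\in J}z_{0,i}\Big)^2\le6\log n\ \text{ for every interval }J\subset\{1,\ldots,n\}.
\]
Chebyshev's inequality and a union bound give $P_0(\mathcal E^c)\le1/n+n^2\cdot2n^{-3}=3/n$.

Next, put $\lambda=(\lambda_2,\ldots,\lambda_n)$ and
\[
S_0=\{1\}\cup\{j\ge2:\eta_{0,j}\ne0\},\qquad S=S_0\cup\{j\ge2:\tau\lambda_j>1/n\},\qquad w=\sum_{j\notin S}\beta_jx_j.
\]
The set $S$ is a function of $\lambda$, so $w$ is a centered Gaussian vector given $\lambda$. Since $\Pi(\lambda_j>t)\le1/t$,
\begin{equation}
\Pi(j\in S)\le n^{-1-b}\quad(j\notin S_0),\qquad E(\|w\|^2\mid\lambda)\le\sum_{j\notin S}n\tau^2\lambda_j^2\le1.
\label{eqn:small}
\end{equation}
Finally, the density $f$ of $\beta_j$, $j\ge2$, satisfies
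\begin{equation}
f(t)\gtrsim\tau/R^2\qquad\text{whenever }R\ge\max(|t|,\tau).
\label{eqn:thick}
\end{equation}
Indeed, $\tau\lambda_j\in[R,2R]$ with probability $\gtrsim\tau/R$, and on this event the normal density at $t$ is $\gtrsim1/R$.

The lemma below reduces posterior probabilities to probabilities under $Q$.

\begin{lemma}
\label{lemma:transfer}
Let $C=4A+5$. Under Assumptions \ref{assump:blocks}--\ref{assump:tau}, for all large $n$ and every measurable set $B$ of pairs $(\theta,\sigma)$,
\[
E_0\Pi(B\mid y)\le3/n+n^{Cs}\,Q\{(\theta,\sigma)\in B,\ y\in\mathcal E\}.
\]
\end{lemma}

\begin{proof}
The last probability equals $\int_{\mathcal E}\Pi(B\mid y)m(y)\,dy$, so it suffices to show that $p_0\le n^{Cs}m$ on $\mathcal E$. Fix $y\in\mathcal E$ and $\sigma\in[\sigma_0,(1+1/n)\sigma_0]$, and put $c_j=\eta_{0,j}/\sigma$. Consider the events
\[
F=\{|\beta_j-c_j|\le n^{-2}\text{ for all }j\in S_0\},\qquad G=\{S=S_0,\ \|w\|\le2,\ \langle z_0,w\rangle\ge0\}.
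\]
They involve disjoint sets of coordinates and so are independent under $\Pi$. By (\ref{eqn:small}), Markov's inequality and the symmetry of $w$, we have $\Pi(G)\ge(1-n^{-b})\cdot\frac34\cdot\frac12\ge\frac14$.

By (\ref{eqn:thick}) with $R=2n^A$, each $j\ge2$ in $S_0$ contributes a factor $\gtrsim n^{-2-3A}$ to $\Pi(F)$. The index $j=1$ contributes a factor $\gtrsim n^{-2-As/2}$. To see this, note that by Assumption~\ref{assump:signal}(ii) the density of $\beta_1$ is $\gtrsim n^{-As/2}$ between $0$ and $c_1$, which suffices if $|c_1|\ge n^{-2}/2$. Otherwise use the event $|\beta_1|\le n^{-2}/2$ and the bound $\lambda_1\le n^{As/2}$. Hence $\Pi(F)\ge n^{-(4A+3)s}$.

On $F\cap G$ we have $(\theta-\theta_0)/\sigma=v+w$, where $v=\sum_{j\in S_0}(\beta_j-c_j)x_j$ has norm at most $n^{-1/2}$. Therefore
\[
\|z\|^2=\|(\sigma_0/\sigma)z_0-v-w\|^2\le\|z_0\|^2+2\|z_0\|\|v\|+\|v+w\|^2\le\|z_0\|^2+13.
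\]
Since $(\sigma_0/\sigma)^n\ge e^{-1}$, the likelihood at $(\theta,\sigma)$ is at least $e^{-8}p_0(y)$. The interval chosen for $\sigma$ has prior mass $\gtrsim1/n$. Integrating gives $m(y)\gtrsim n^{-1-(4A+3)s}p_0(y)$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We work under $Q$. Let $H$ be the orthogonal projection onto the span of $\{x_j:j\in S\}$. It averages a vector over each of the $\#S$ consecutive blocks whose left endpoints form $S$. Both $\theta_0$ and $\theta-\sigma w$ lie in its range. Thus
\begin{equation}
\theta-Hy=\sigma\{(I_n-H)w-Hz\},\qquad\|\theta-Hy\|^2\le\sigma^2T,\quad\text{where }T=\|w\|^2+\|Hz\|^2.
\label{eqn:key}
\end{equation}

Given $\lambda$, the vectors $w$ and $Hz$ are independent centered Gaussians. By (\ref{eqn:small}), the eigenvalues $\mu_k$ of their joint covariance matrix lie in $[0,1]$ and sum to at most $1+\#S\le2\,\#S$. Hence
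\[
E_Q(e^{T/4}\mid\lambda)=\prod_k(1-\mu_k/2)^{-1/2}\le e^{\sum_k\mu_k/2}\le e^{\#S}.
\]
Put $V=T/4+b\,\#S\log n$. The indices outside $S_0$ enter $S$ independently, so (\ref{eqn:small}) gives
\[
E_Qe^V\le E_Q(en^b)^{\#S}\le(en^b)^s(1+e/n)^n\le n^{(b+1)s}.
\]
Let $K=C+b+2$. Markov's inequality, applied to $e^V$ and to $e^{-\|z\|^2/2}$, yields
\begin{equation}
Q(V>Ks\log n)+Q(\|z\|<\sqrt n/2)\le n^{-(C+1)s}+e^{n/8}2^{-n/2}\le2n^{-(C+1)s},
\label{eqn:bad}
\end{equation}
where the last step uses $s\log n=o(n)$.

Suppose that $y\in\mathcal E$ and that neither event in (\ref{eqn:bad}) occurs. Then $T\le4Ks\log n\le n/16$. Also $y-Hy=\sigma_0(I_n-H)z_0$, so
\[
\sigma\sqrt n/2\le\|y-\theta\|\le\|y-Hy\|+\|Hy-\theta\|\le2\sigma_0\sqrt n+\sigma\sqrt n/4.
\]
This gives $\sigma\le8\sigma_0$. Since $H$ averages over blocks, the definition of $\mathcal E$ gives $\|Hz_0\|^2\le6\,\#S\log n\le6V/b$. Consequently
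\[
\|\theta-\theta_0\|\le\|\theta-Hy\|+\sigma_0\|Hz_0\|\le\big(16\sqrt K+\sqrt{6K/b}\,\big)\sigma_0\sqrt{s\log n}.
\]

Take any $M>16\sqrt K+\sqrt{6K/b}$, and let $B$ be the event in the theorem. We have shown that $Q\{(\theta,\sigma)\in B,\ y\in\mathcal E\}\le2n^{-(C+1)s}$. Lemma~\ref{lemma:transfer} now gives $E_0\Pi(B\mid y)\le3/n+2n^{-s}\le5/n$.
\end{proof}

\subsection*{Two complements}

Neither of the following arguments is needed for Theorem~\ref{thm:main}.

\begin{proof}[Proof of Proposition~\ref{prop:selection}]
For $t\ge\tau$ we have $\Pi(|\beta_j|\ge t)\asymp\tau/t$, by the half-Cauchy tail bound and (\ref{eqn:thick}). Under $Q$, with $\tau$ fixed, $N$ is therefore binomial with parameters $n-s$ and $q$, where $nq\asymp n^{5/2}\tau/\sqrt{s\log n}$.

If $b>1/2$, then $Q(N\ge k)\le(nq)^k\le n^{-(b-1/2)k}$. Apply Lemma~\ref{lemma:transfer} with $k=\lceil(C+1)s/(b-1/2)\rceil$.

If $s=2$ and $\tau=n^{-9/4}$, then $nq\asymp n^{1/4}/\sqrt{\log n}$. Hence $Q(N\le k)\le2^kE_Q2^{-N}\le2^ke^{-(n-2)q/2}$ decays faster than every power of $n$, and Lemma~\ref{lemma:transfer} applies again.
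\end{proof}

\begin{proof}[Necessity of the square in Assumption~\ref{assump:signal}(ii)]
Take $\sigma_0=\lambda_1=1$, $\tau=n^{-4}$, $\ell=\log n$ and $\theta_0=(\ell,\ldots,\ell,\ell+1)$. Then $s_0=1$, and the unsquared condition $\theta_{0,1}/(\lambda_1^2\sigma_0^2)+2\log\lambda_1=O(\log n)$ holds. Theorem~\ref{thm:main} with $s=\lceil\ell\rceil$ shows that $\Pi(\sigma>8\mid y)\to0$ in probability. Given $y,\sigma,\theta_2,\ldots,\theta_n$, the density of $\theta_1$ is proportional to
\[
g(t)=\exp\{-(t-y_1/2)^2/\sigma^2\}\,f\{(\theta_2-t)/\sigma\}.
\]
Let $D=[0.9\ell,1.1\ell]$, suppose that $y_1,\theta_2\in D$ and $\sigma\le8$, and put $r=\ell/\sigma\ge\ell/8$. Then $\int_Dg\le\sigma e^{-r^2/9}$. Integrating over $|t-y_1/2|\le\sigma$ and using (\ref{eqn:thick}) gives $\int_{\mathbb R}g\gtrsim\sigma\tau/r^2$. The ratio tends to zero uniformly in $r\ge\ell/8$. As $P_0(y_1\in D)\to1$, we conclude that $\Pi(\theta_1,\theta_2\in D\mid y)\to0$ in probability. Thus $\|\theta-\theta_0\|\ge0.1\log n$ with posterior probability tending to one, which rules out a radius of order $\sqrt{\log n}$.
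\end{proof}

\end{document}
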